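# Graduated optimisation for robust regression is PSPACE-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression losses that ignore outliers are non-convex. A standard way to minimise them is graduated optimisation: start from least squares, deform the loss gradually, and follow the minimum. We determine the complexity of finding the model that this procedure defines. For graduation by scale we prove a dichotomy: under mild regularity assumptions, the problem is in P if the loss is convex and PSPACE-complete if it is not. For the sigmoid loss of the SLISE algorithm, it is PSPACE-complete even to decide which of two given groups, each containing a constant fraction of the data, ends up as inliers. The results hold when the minimum moves along a smooth path with no jumps or bifurcations. Thus, unless NP = PSPACE, following the heuristic faithfully is harder than solving the maximum subset problem that it is meant to approximate.

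**Keywords** Robust Regression · Graduated Optimisation · Homotopy Methods · Computational Complexity

## 1 Introduction

A few outliers can ruin a least-squares fit. Robust regression methods therefore limit the influence of large residuals, usually at the cost of convexity. The SLISE method of Björklund et al. (2022), for instance, seeks the largest subset of items that a linear model fits to a given error tolerance. This problem is NP-hard.

SLISE deals with the hardness by *graduated optimisation*. It smooths the loss until the problem becomes least squares and then removes the smoothing in stages, starting each stage from the previous solution. The method relies on consecutive solutions being close, and much of the analysis of SLISE concerns the choice of the stages.

The familiar danger is that the minimum being followed splits or disappears. In this paper we consider the favourable case where this never happens, and ask *whether the end of a smooth path of strict local minima can be found efficiently*. The answer is no, unless P = PSPACE. The path for a linear regression problem can carry out an arbitrary polynomial-space computation.

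### 1.1 Related work

Graduated optimisation, also called graduated non-convexity, goes back to Blake and Zisserman (1987). It is widely used in vision and robotics (Mobahi and Fisher 2015; Yang et al. 2020). Guarantees are known under quantitative assumptions on the smoothed objectives (Hazan et al. 2016) or on the data (Peng et al. 2023).

Hardness results for robust regression concern the *global* optimum (Amaldi and Kann 1995; Bernholt 2006; Chin et al. 2018; Antonante et al. 2022). They do not apply to the local optimum selected by graduated optimisation. The lasso path can have exponentially many segments (Mairal and Yu 2012), but each point on it is easy to compute.

The closest results are the PSPACE-completeness of local search from a given start (Papadimitriou et al. 1990), of homotopy methods for games (Goldberg et al. 2013), and of predicting the simplex method (Fearnley and Savani 2015). Our setting is more rigid. The loss is fixed and smooth, the items are unweighted, the parameter only increases, and the Hessian must stay positive definite.

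We use several known ideas. These are the reversible simulation of polynomial space (Bennett 1989; Lange et al. 2000; Eppstein 2023), computation by a slowly moving potential minimum (Likharev 1982), the extraction of monomials from Taylor expansions of ridge functions (Pinkus 1999), and the imperfect pitchfork bifurcation (Golubitsky and Schaeffer 1985).

### 1.2 Contributions

We show that graduation by scale is PSPACE-complete for *every* admissible non-convex loss, and solvable in polynomial time for every admissible convex one (Theorem 4). The hard cases include the Geman–McClure, Welsch and Cauchy losses. For SLISE we show that the hardness extends to deciding which items are the outliers (Theorem 5). We also show, unconditionally, that the path can oscillate exponentially often (Corollary 1).

### 1.3 Organisation

Section 2 defines the problem and gives the upper bound. Section 3 encodes a computation in a quartic polynomial, and Sect. 4 turns the polynomial into a dataset. Scale families are treated in Sect. 5 and SLISE in Sect. 6. Section 7 concludes.

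## 2 Problem definition

A dataset consists of $n$ items $(x_i,y_i)\in\mathbb Q^d\times\mathbb Q$. Given a graduated loss $\rho(r,\beta)$, $0\le\beta\le\beta_{\max}$, we put
$$F(\alpha,\beta)=\sum_{i=1}^n\rho(y_i-\alpha^\top x_i,\beta).$$
Primes denote derivatives in the first argument. We consider two kinds of losses.

A function $k$ is *admissible* if it is real-analytic, even and non-decreasing on $[0,\infty)$, with $k(0)=0<k''(0)$. We also require that $k$ and each of its derivatives grow at most polynomially and are computable in polynomial time. The *scale family* of $k$ is
$$\rho(r,\beta)=k(\sqrt\beta\,r)/\beta,\qquad \beta_{\max}=1,\tag{1}$$
with $\rho(r,0)=k''(0)r^2/2$. Examples of admissible functions are $r^2/(1+r^2)$, $1-e^{-r^2}$ and $\log(1+r^2)$.

The *SLISE loss*, with error tolerance 1 and no regularisation, is
$$\rho(r,\beta)=K(r,\beta)\,(r^2/n-1),\qquad K(r,\beta)=\sigma(\beta(1-r^2)),\tag{2}$$
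where $\sigma(u)=1/(1+e^{-u})$. Here $\beta_{\max}$ is any fixed positive rational, such as the recommended value 20. The original loss also contains a rectifier, which is inactive for $r^2\le n/2$. For this loss we only consider paths with all residuals satisfying $r^2\le n/4$.

A *$\kappa$-regular path* is a continuous curve $\alpha(\beta)$ that starts at the least-squares solution and satisfies
$$\nabla F=0,\qquad \nabla^2F\succeq I/\kappa,\qquad \|\alpha\|\le\kappa$$
for all $\beta\in[0,\beta_{\max}]$. By the implicit function theorem such a path is smooth and unique.

**Problem 1** Given a dataset and an integer $\kappa$ in binary, with the promise that a $\kappa$-regular path exists and that $|\alpha_1(\beta_{\max})|\ge1/2$, determine the sign of $\alpha_1(\beta_{\max})$.

### 2.1 Complexity class

The following proof also shows that $\alpha(\beta_{\max})$ is what graduated optimisation with gradient descent returns for every sufficiently fine schedule.

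**Theorem 1** *Problem 1 is in PSPACE.*

**Proof** Choose $M\ge\kappa$ that bounds $\partial_\beta\nabla F$ and the first three $\alpha$-derivatives of $F$ within distance $1/M$ of the path. We can take $M$ polynomial in $\kappa$, $n$, $d$ and the largest absolute value in the data.

The path has speed at most $M^2$. Within distance $r=1/(2M^2)$ of it, $\nabla^2F\succeq I/(2M)$. In this ball a gradient step with step size $1/M$ contracts the distance to $\alpha(\beta)$ by the factor $1-1/(2M^2)$.

Increase $\beta$ in steps of at most $r/(4M^2)$. After each step, $O(M^2)$ gradient steps reduce the error from $r/2$ to $r/4$. It suffices to keep $O(\log M)$ bits per coordinate, and the space is reused. □

### 2.2 Stability

We repeatedly replace a function by an approximation, using the following standard fact.

**Lemma 1** *Let $f_t$ and $g_t$ be smooth functions whose gradients depend continuously on a parameter $t$. Let $z(t)$ be a continuous family of critical points of $f_t$ with Hessians at least $\mu I$. Suppose that, in the ball of radius $r\le\min\{1,\mu/(4M)\}$ around $z(t)$, the third derivative of $f_t$ has norm at most $M$, and the gradient and Hessian of $g_t-f_t$ have norm at most $e\le\mu r/8$.*

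*Then $g_t$ has exactly one critical point in the ball. This point is continuous in $t$, lies within $2e/\mu$ of $z(t)$, and has Hessian at least $\mu I/2$.*

**Proof** Throughout the ball $\nabla^2g_t\succeq\mu I/2$, and the gradient at the centre has norm at most $e$. The radial derivative is therefore positive beyond distance $2e/\mu$. Hence the minimum over the ball lies within that distance, and it is the only critical point. Continuity follows from uniqueness and compactness. □

## 3 Computing with a quartic polynomial

A reversible gate flips one bit if all of its at most two control bits equal 1. An instance $\mathcal I$ consists of a sequence $\pi$ of $G\ge2$ such gates, an input string, and a positive integer $N$ in binary. Let $\operatorname{ans}(\mathcal I)=1$ if the first bit is 1 after $N$ applications of $\pi$, and $-1$ otherwise.

Computing $\operatorname{ans}(\mathcal I)$ is PSPACE-complete. This follows from the reversible simulation of polynomial space (Bennett 1989; Lange et al. 2000; see also Eppstein 2023). One step of a reversible machine is computed by such a circuit with its auxiliary bits restored, and the machine can idle on a counter once it has written its answer.

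We write $A\lesssim B$ for $A\le2^{\operatorname{poly}(|\mathcal I|)}B$. Parameters are chosen one after another, each of size $2^{\pm\operatorname{poly}(|\mathcal I|)}$. A hidden factor may depend on the parameters already fixed, but not on the one being chosen.

### 3.1 Gates as square roots

We store bit $j$ in a complex number $\zeta_j$, with $+1$ meaning 1 and $-1$ meaning 0. A gate flips the bit by carrying $\zeta_j^2$ once around the origin.

Starting at 1, divide the unit circle into equal consecutive arcs $I_1,\dots,I_G$. Choose a point $\nu_g$ with rational coordinates in the middle third of $I_g$. Put $a_g=(1-\gamma)\nu_g$ and $b_g=(1+\gamma)\nu_g$, where $\gamma=c_0/G^3$ and $c_0$ is a small absolute constant.

For a complex variable $w$, compute $u=w^N$ by $O(\log N)$ equations of the form $w_k=w_{k'}w_{k''}$. Add the quadratic equations
$$
\begin{aligned}
(u-b_g)(1-a_g)\,e_g&=(b_g-a_g)(1-u),\\
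p_g&=\prod_{k\text{ controls }g}(1+\zeta_k)/2,\\
\zeta_j^2&=1+\sum_{g\text{ targets }j}p_ge_g .
\end{aligned}\tag{3}
$$

**Lemma 2** *For $w=e^{i\theta}$, $\theta\in\mathbb R$, this system has a smooth solution. It is rational and encodes the input at $\theta=0$, and it has $\zeta_1=\operatorname{ans}(\mathcal I)$ at $\theta=2\pi$. The solution, its first three derivatives, and the inverse Jacobian with respect to the unknowns other than $w$ all have norm $\lesssim1$.*

**Proof** We have
$$1+e_g=\frac{(u-a_g)(1-b_g)}{(u-b_g)(1-a_g)}.$$
For $|u|=1$ we also have $|u-(1\pm\gamma)\nu_g|^2=\gamma^2+(1\pm\gamma)|u-\nu_g|^2$, so $1/2\le|1+e_g|\le2$. The zero $a_g$ is inside the circle and the pole $b_g$ is outside, so $1+e_g$ winds once around the origin. Outside the interior of $I_g$ we have $e_g=O(\gamma G^2)=O(c_0/G)$.

Let $u\in I_g$, and let $j$ be the target of gate $g$. Eliminate the variables $p$. For bounded $\zeta$, the remaining equations differ from
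$$\zeta_k^2=1\quad(k\ne j),\qquad \zeta_j^2=1+p_g(\zeta)e_g\tag{4}$$
by $O(c_0)$ in value and first derivative, in the maximum norm.

At a solution of Eq. (4) we have $p_g\in\{0,1\}$. The Jacobian there is triangular, with diagonal entries of modulus at least 1 and at most two other non-zero entries, both bounded. Its inverse and the second derivatives are thus bounded by absolute constants. By the contraction principle, every solution of Eq. (4) has a unique solution of the full equations within a fixed distance. That solution is $O(c_0)$-close and has a bounded inverse Jacobian.

At the ends of $I_g$, the solutions of Eq. (4) are $O(c_0)$-close to sign vectors. Across $I_g$ only $\zeta_j$ can change sign, and it does so exactly when $p_g=1$. By uniqueness, the solutions on consecutive arcs join up. One revolution of $u$ therefore applies $\pi$, and one revolution of $w$ applies it $N$ times. At $u=1$ every $e_g$ vanishes, so $\zeta$ is exactly a sign vector.

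The full Jacobian is block triangular, in the order: powers of $w$, then $e$, then $(p,\zeta)$. It has polynomially many blocks, and its entries and the inverses of its diagonal blocks are $\lesssim1$. This bounds its inverse. Implicit differentiation bounds the derivatives. □

### 3.2 The quartic homotopy

We now make the solution of Lemma 2 a moving minimum. The minimum is initially held in place by a quadratic penalty, and it is pulled through the computation as the penalty weakens.

**Theorem 2** *From $\mathcal I$ one can compute, in polynomial time, a list $\mathcal L$ of rational affine functions and a rational polynomial $C$ of degree at most three with the following property. The functions*
$$\Phi_T(z)=\sum_{\ell\in\mathcal L}\big(\ell(z)^4+T\ell(z)^2\big)+C(z),\qquad T\ge0,\tag{5}$$
*have a continuous family of critical points $z(T)$ such that, for some $\kappa_0\lesssim1$,*
$$\|z(T)\|\le\kappa_0,\qquad\nabla^2\Phi_T(z(T))\succeq\frac{1+T}{\kappa_0}I,\qquad |z_1(0)-\operatorname{ans}(\mathcal I)|\le\frac1{10}.$$

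**Proof** *The curve.* Introduce a real variable $s$ and, for an integer $\Lambda$ chosen below, the equation
$$(s+i)(\Lambda+i)\,w=(s-i)(\Lambda-i).$$
Its solution is $w=e^{i\theta(s)}$ with $\theta(s)=2(\arctan s+\arctan\Lambda)$.

Let $\xi$ list the real and imaginary parts of all complex variables, and let $\xi(s)$ be the solution from Lemma 2. Put $q(s)=\|\xi(s)-\xi(-\Lambda)\|^2$. Since $|\theta'|,|\theta''|\le2/(1+s^2)$, there is a positive integer $B\lesssim1$, independent of $\Lambda$, such that
$$|d\zeta_1/d\theta|\le B,\qquad |q'(s)|,\,|q''(s)|\le B/(1+s^2).$$
Set $S=100B$ and $\Lambda=400BS$.

Write $x=(s,\xi)\in\mathbb R^D$. For all ordered pairs $(i,j)$ introduce variables and equations $v_{ij}^\pm=(x_i\pm x_j)^2$. In the earlier equations replace $x_ix_j$ by $(v^+_{ij}-v^-_{ij})/4$, which makes them affine.

Denote the resulting real system by $R(s,y)=0$, where $y=(\xi,v)$, and its solution by $y(s)$. For $|s|\le2\Lambda$, the Jacobian $J(s)=\partial_yR(s,y(s))$ and its inverse have norm $\lesssim1$. The starting point $z^0=(x^0,v^0)$, at $s=-\Lambda$, is rational.

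For a small $\eta>0$ and $z=(x,v)$, define
$$
\begin{aligned}
\Phi_T&=\|R\|^2+\eta(s-S)^2+\eta^4\sum_k(v_k-v_k^0)^4+TQ,\\
Q&=4D\|x-x^0\|^2+\eta^2\|v-v^0\|^2 .
\end{aligned}
$$
This has the form of Eq. (5), with $\mathcal L$ consisting of the functions $(x_i-x_i^0)\pm(x_j-x_j^0)$ and $\eta(v_k-v_k^0)$. We number the coordinates of $z$ so that $z_1=\operatorname{Re}\zeta_1$.

*Motion along the curve.* Put $t=4DT/\eta$ and
$$V_t(s)=(s-S)^2+t\big((s+\Lambda)^2+q(s)\big).$$
Up to a constant, $V_t(s)/(1+t)=(s-\bar s)^2+\frac t{1+t}q(s)$, where $\bar s=(S-t\Lambda)/(1+t)$.

On $|s-\bar s|\le1$, the first two derivatives of $\frac t{1+t}q$ are at most $1/100$ in absolute value. This is immediate if $t\le1/(100B)$. For larger $t$ it follows from $\bar s\le S-\Lambda/(200B)=-S$.

Thus $V_t''\ge1+t$ on this interval. It contains a unique critical point $s_t$, which is continuous in $t$ and within $1/100$ of $\bar s$. Moreover,
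$$|s_t+\Lambda|\le2(S+\Lambda)/(1+t).\tag{6}$$
Indeed, $\bar s+\Lambda=(S+\Lambda)/(1+t)$. If this is at least 1, Eq. (6) is immediate. Otherwise $-\Lambda$ lies in the interval, and we use $V_t'(-\Lambda)=-2(S+\Lambda)$.

*The range $T\le\eta^{1/4}$.* In the ball $\|(a,h)\|\le1/2$, use the coordinates
$$s=s_t+a/\sqrt{1+t},\qquad y=y(s)+\sqrt\eta\,h .$$
The function $f=\|J(s)h\|^2+V_t(s)$ is critical at the origin. Its Hessian there has smallest eigenvalue $\gtrsim1$, and its third derivative in the ball is $\lesssim1$.

Since $R$ is quadratic, $\Phi_T/\eta-f$ consists of terms with $C^2$ norm $\lesssim\sqrt\eta$, together with
$$2t\sqrt\eta\,\langle h_\xi,\xi(s)-\xi(-\Lambda)\rangle+t\eta\|h_\xi\|^2 .$$
By Eq. (6), $\xi(s)-\xi(-\Lambda)$ and its first two $a$-derivatives are $\lesssim(1+t)^{-1/2}$. The whole error thus has $C^2$ norm
$$\lesssim\sqrt\eta+\sqrt{t\eta}+t\eta\lesssim\eta^{1/8}.$$
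For small $\eta$, Lemma 1 gives a continuous family of critical points. The map $(a,h)\mapsto z$ has an invertible derivative of norm $\lesssim1$. Hence the Hessian of $\Phi_T$ at these points has smallest eigenvalue $\gtrsim\eta$.

*The range $T\ge\eta^{1/4}$.* The function $\|R\|^2+TQ$ is critical at $z^0$. Its Hessian form there is at least
$$2\|h_s\,\partial_sR+Jh_y\|^2+8DTh_s^2\gtrsim\eta^{1/4}\|h\|^2 .$$
Near $z^0$ its third derivative is $\lesssim1$, and it differs from $\Phi_T$ by $\lesssim\eta$ in $C^2$. Lemma 1 therefore applies with radius $\eta^{1/3}$.

At $T=\eta^{1/4}$, the point found in the first range is at distance $\lesssim\eta^{3/8}$ from $z^0$. It lies in this ball, so the two families join.

*Conclusion.* The smallest eigenvalue of the Hessian is always $\gtrsim\eta$. It is also at least $2\eta^2T-M$ for some $M\lesssim1$. Once $\eta$ is fixed, these two bounds give $\kappa_0$.

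At $T=0$ we have $|s-S|\le1/2$, so $|\theta(s)-2\pi|\le5/S$. Hence $|z_1(0)-\operatorname{ans}(\mathcal I)|\le5B/S+\sqrt\eta\le1/10$. □

## 4 From polynomials to datasets

Every affine function of the coefficients is the residual of some item, so we specify items by their residuals. To produce fourth powers, we need a group of items whose second derivatives cancel at one moment.

For a finite multiset $\mathcal Y\subset\mathbb R$, put
$$A_j(\beta)=\frac1{j!}\sum_{y\in\mathcal Y}\rho^{(j)}(y,\beta).$$
We call $\mathcal Y$ a *critical sample at $\beta_0$* if, for a constant $c>0$ and all $\beta\in[0,\beta_{\max}]$,
$$A_2(\beta_0)=0,\qquad A_2(\beta)\ge\frac cn(\beta-\beta_0)^2,\qquad|A_3(\beta_0)|\ge c,\qquad A_4(\beta_0)\ge c .$$
We also require points $y_\pm$ with $\pm\rho''(y_\pm,\beta_0)\ge c$ and $|\rho'(y_+,\beta_0)|\ge c$.

All these numbers must be computable to any precision in polynomial time. For SLISE they may depend on $n$, provided that they stay bounded and that $|\mathcal Y|$ and $c$ are fixed. We may assume that $n$ is large by padding $\mathcal I$.

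**Theorem 3** *Suppose that $\rho$ has a critical sample at $\beta_0$. From $\mathcal I$ one can compute, in polynomial time, a dataset with a $\kappa$-regular path, where $\kappa\lesssim1$ and*
$$|\alpha_1(\beta_0)-\operatorname{ans}(\mathcal I)|\le1/4.$$
*For SLISE, the construction also works with any larger, polynomially bounded value of $n$ in Eq. (2), using the same number of items.*

**Proof** Take $\mathcal L$ and $C$ from Theorem 2, and identify $\alpha$ with $z$. For a small $\delta>0$ put
$$E=2A_4(\beta_0)\delta^4,\qquad T(\beta)=2A_2(\beta)\delta^2/E .$$
Then $T\ge0$, $T(\beta_0)=0$, and
$$|\beta-\beta_0|\lesssim\delta\sqrt T\le\delta(1+T).\tag{7}$$
Below we omit terms that do not depend on $z$, and measure errors in $C^2$ on $\|z\|\le\kappa_0+1$.

For every $\ell\in\mathcal L$ and $y\in\mathcal Y$, include the two residuals $y\pm\delta\ell(z)$. By Taylor's theorem, the items belonging to $\ell$ contribute
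$$2A_2(\beta)\delta^2\ell^2+2A_4(\beta)\delta^4\ell^4$$
with error $\lesssim\delta^6$.

By polarisation, $C$ is a constant plus polynomially many terms $b\lambda(z)^p$, with $\lambda$ linear and $p\in\{1,2,3\}$. We realise each term as follows.

- For $p=1$, include the residual $y_++h\lambda$, where $\rho'(y_+,\beta_0)h=Eb$.
- For $p=2$, include $y\pm h\lambda$, where $y\in\{y_+,y_-\}$ is chosen according to the sign of $b$, and $\rho''(y,\beta_0)h^2=Eb$.
- For $p=3$ and each $y\in\mathcal Y$, include $y+2h\lambda$ and two copies of $y-h\lambda$, where $6A_3(\beta_0)h^3=Eb$.

In the first two cases the Taylor remainder is $\lesssim\delta^8$. In the third case $|h|\lesssim\delta^{4/3}$, and the linear terms cancel for all $\beta$. The quadratic term $6A_2(\beta)h^2\lambda^2$ is $\lesssim ET\delta^{2/3}$, and the remainder is $\lesssim E\delta^{4/3}$.

Equation (7) controls the dependence of the other coefficients on $\beta$. Altogether, uniformly in $\beta$,
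$$\left\|\frac{F(\cdot,\beta)}{E(1+T)}-\frac{\Phi_T}{1+T}\right\|_{C^2}\lesssim\delta^{2/3}.$$
For small $\delta$, Lemma 1 gives a continuous path of critical points within $1/20$ of $z(T(\beta))$, with $\nabla^2F\succeq EI/(2\kappa_0)$.

Round the data to polynomially many bits and apply Lemma 1 again. The residuals on the resulting path are bounded by a constant. At $\beta=0$ the loss is a positive multiple of the sum of squares plus a constant, so the path starts at the least-squares solution. □

## 5 Scale families

Any failure of convexity is enough to produce a critical sample.

**Lemma 3** *The scale family of an admissible non-convex function $k$ has a critical sample at $\beta_0=1$.*

**Proof** Let $\psi=k'$. This function is analytic and non-negative on $[0,\infty)$, and it is not monotone there. So it increases strictly on an interval $[0,a]$ and then decreases strictly on a maximal interval $(a,a^*)$, possibly infinite. We have $\psi'(a)=0$ and $\psi''(a)\le0$.

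The derivative $\psi'$ takes negative values in $(a,a^*)$ and approaches zero along a sequence tending to $a^*$. For $a^*=\infty$ this follows from $\psi\ge0$. Hence some $b\in(a,a^*)$ satisfies
$$0<\psi(b)<\psi(a),\qquad\psi'(b)<0<\psi''(b).$$

Consider the non-negative density $m=\mathbf 1_{[-b,b]}/\psi(b)-\mathbf 1_{[-a,a]}/\psi(a)$, and put
$$f(t)=\int m(y)k''(ty)\,dy=\frac2t\left(\frac{\psi(tb)}{\psi(b)}-\frac{\psi(ta)}{\psi(a)}\right).$$
Clearly $f(0)>0$. We claim that $f(t)>0$ also for $0<t<1$. If $tb\ge a$, the first ratio exceeds 1 and the second is below 1. If $tb<a$, the first ratio has the larger numerator and the smaller denominator. Furthermore, $f(1)=0$ and
$$f'(1)=\frac{2b\psi'(b)}{\psi(b)}<0,\qquad\int mk''''=2\left(\frac{\psi''(b)}{\psi(b)}-\frac{\psi''(a)}{\psi(a)}\right)>0 .$$

Approximate the normalised density by the empirical distribution of a finite rational multiset. The corresponding function $f$ is positive up to a simple zero $t_0$ near 1, which can be computed by bisection. Multiply the multiset by $t_0$. For a close enough approximation, this gives $A_2(1)=0$, $A_2(\beta)\ge c(1-\beta)$ and $A_4(1)>0$.

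Since the zero is simple, some element $y$ has $k'''(y)\ne0$. Changing its sign changes $A_3(1)$ but not $A_2$ or $A_4$, so we can ensure $A_3(1)\ne0$. Finally, take a small positive rational $y_+$ and a rational $y_-$ close to $b$. □

**Theorem 4** *Let $k$ be admissible. Problem 1 for its scale family is in P if $k$ is convex, and PSPACE-complete otherwise.*

**Proof** The non-convex case follows from Theorem 1, Theorem 3 and Lemma 3.

If $k$ is convex, then $\alpha(1)$ is the global minimiser of the convex function $F(\cdot,1)$. Take $M$ and $r$ from the proof of Theorem 1. By convexity, $F$ exceeds its minimum by at least $r^2/(4M)$ outside the ball of radius $r$ around $\alpha(1)$. The ellipsoid method minimises $F$ over $\|\alpha\|\le\kappa$ to better accuracy than this in polynomial time (Grötschel et al. 1988), which determines the sign. □

## 6 The SLISE loss

For SLISE we let the computation finish at an early time $\beta_0$. Its answer then steers an additional coefficient towards one of two distant groups of items.

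We first work with the limit loss $\rho_\infty=-K$. On bounded sets, the term $r^2K/n$ in Eq. (2) changes each derivative by $O(1/n)$. Its second derivative in $r$ is $1/n$ at $\beta=0$, and hence at least $1/(2n)$ for sufficiently small $\beta$.

### 6.1 A critical sample

**Lemma 4** *There are arbitrarily small constants $\beta_*>0$ such that, for all large $n$, the SLISE loss has a critical sample at a point $\beta_0=\beta_*+O(1/n)$.*

**Proof** For $y>1$ put $p=y^2/(y^2-1)$, $s=\beta(y^2-1)$ and $t=\tanh(s/2)$. Differentiation gives $\rho_\infty''(\pm1,\beta)=\beta/2$ and $\rho_\infty''(y,\beta)=\beta R_p(s)/2$, where
$$
\begin{aligned}
R_p(s)&=(1-t^2)(1-2pst),\\
R_p'(s)&=pt(1-t^2)\big(s(3t-1/t)-2-1/p\big).
\end{aligned}
$$
The function $s(3t-1/t)$ tends to infinity and has positive derivative wherever it is positive. So for $p\ge1$, the function $R_p$ has a unique minimiser $s_p>0$, with $R_p''(s_p)>0$. The minimum is negative and has negative derivative in $p$.

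We can therefore choose $p>1$ arbitrarily close to 1 with $R_p(s_p)=-m_2/m_1$ for positive integers $m_1,m_2$. Let $\mathcal Y$ contain $m_1$ copies of $y$ and $m_2$ copies of 1. For $\rho_\infty$,
$$A_2(\beta)=\tfrac\beta4\big(m_2+m_1R_p(s)\big).$$
This is positive for $\beta>0$, except for a non-degenerate double zero at $\beta_*=(p-1)s_p$.

Next, $\rho_\infty(r,\beta)=U(\sqrt\beta r,\beta)$, where $U(u,\beta)=\sigma(u^2-\beta)-1$. Since $U''(u,0)=R_1(u^2)/2$, we get, as $p\to1$,
$$\beta_*^{-2}\rho_\infty''''(y,\beta_*)\to2s_1R_1''(s_1)>0,\qquad\beta_*^{-2}\rho_\infty''''(1,\beta_*)\to R_1'(0)=0 .$$
The ratio $m_2/m_1$ stays bounded, so $A_4(\beta_*)>0$ when $p$ is close to 1.

As $\rho_\infty'''(\pm1,\beta)=\mp\beta^3$, replacing the copies of 1 by $-1$ if necessary gives $A_3(\beta_*)\ne0$. We take $y_+=1$ and $y_-=y$.

Finally, the equations $A_2=\partial_\beta A_2=0$ in $(y,\beta)$ have a non-singular Jacobian, because $\partial_yA_2\ne0$ and $\partial_\beta^2A_2>0$. For the loss in Eq. (2) and large $n$, they therefore have a solution at distance $O(1/n)$, which Newton's method computes. The strict inequalities persist, and near $\beta=0$ the additional term gives $A_2\ge c/n$. □

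### 6.2 A switch

We next construct a one-dimensional problem whose minimum splits in two at $\beta_0$.

**Lemma 5** *Let $\beta_*$ be small enough and $n$ large. There is a bounded symmetric multiset $\mathcal Y'$ of fixed size, computable in polynomial time, for which $H(\tau,\beta)=\sum_{y\in\mathcal Y'}\rho(y-\tau,\beta)$ has the following properties. Here $c>0$, $\beta_1\in(0,\beta_*)$ and $\tau_{\max}>3$ are constants.*

(a) *$H''(0,\beta)$ has the sign of $\beta_0-\beta$ and absolute value at least $c|\beta-\beta_0|/n$.*

(b) *For $\beta\ge\beta_1$, we have $H'(\tau_{\max},\beta)>0$, and $H''''\ge c$ on $|\tau|\le\tau_{\max}+1$.*

(c) *$H'(3,\beta_{\max})<0$, and every point of $[-\tau_{\max},\tau_{\max}]$ is within $1/8$ of $\mathcal Y'$.*

**Proof** Let $m(\beta)=\int K\,dr$ and $v(\beta)=\int r^2K\,dr/m(\beta)$. The function
$$\beta v(\beta)=\frac{\int u^2\sigma(\beta-u^2)\,du}{\int\sigma(\beta-u^2)\,du}$$
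is smooth and positive at $\beta=0$. So for small $\beta_*$ we have $v'(\beta_*)<0$ and $v(\beta_*)>v(\beta_{\max})+4$. Also, $v(\beta)-v(\beta_*)$ has the sign of $\beta_*-\beta$ on $(0,\beta_{\max}]$.

Put $b=6v(\beta_*)$ and $\tau_{\max}=\sqrt b$. For large $L$ and for $\lambda$ near 1, define
$$H_L(\tau,\beta)=-\int_{-L}^L(L^4-y^4+by^2)\,K(\lambda y-\tau,\beta)\,dy .$$
The weight is non-negative. Integration by parts, whose boundary term is non-negative, gives
$$\frac{H_L''(0,\beta)}\beta\ge4\int_0^{\sqrt b}(4y^4-2by^2)\,\sigma'\big(\beta(1-\lambda^2y^2)\big)\,dy .$$
The right side tends to $2b^{5/2}/15$ as $\beta\to0$. It is thus bounded below by a positive constant on some interval $[0,\beta_1]$, with $\beta_1<\beta_*$ independent of $L$.

For $\beta\in[\beta_1,\beta_{\max}]$, the function $K$ has uniformly Gaussian tails. Up to terms independent of $\tau$, the function $H_L$ therefore converges as $L\to\infty$ to
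$$m(\beta)\lambda^{-5}\big(\tau^4+(6v(\beta)-b\lambda^2)\tau^2\big).\tag{8}$$
The convergence is locally uniform, with all derivatives. At $\lambda=1$, Eq. (8) satisfies the stated derivative conditions on $[\beta_1,\beta_{\max}]$, with $\beta_*$ in place of $\beta_0$.

Fix a large $L$. Approximate the normalised weight closely by a finite symmetric rational multiset, and let $\mathcal Y'$ be this multiset multiplied by $\lambda$. The lower bound for small $\beta$ persists, since $K''/\beta$ extends continuously to $\beta=0$. Including the term $r^2K/n$ then gives $H''(0,\beta)\ge c/n$ on $[0,\beta_1]$.

The quadratic coefficient in Eq. (8) has non-zero derivatives in both $\beta$ and $\lambda$ at $(\beta_*,1)$. So we can compute a $\lambda$ near 1 with $H''(0,\beta_0)=0$. For close enough approximations, this is the only zero, it is simple, and the remaining strict inequalities persist. The last claim in (c) holds because the weight is positive on $[-L,L]$. □

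### 6.3 Predicting the outliers

**Theorem 5** *Problem 1 for the SLISE loss is PSPACE-complete. It remains so when the input specifies two sets $S_+,S_-$ of $\Omega(n)$ items with the following promise. At the end of the path, all items of one set have absolute residual at most $1/2$, all items of the other have absolute residual at least 5, and the sign of $\alpha_1$ determines which set is which.*

**Proof** Membership is Theorem 1. For hardness, take the $n_0$ items given by Theorem 3 and Lemma 4, with loss $F_0(z,\beta)$ and path $z^*(\beta)$.

Add a new first coefficient $\tau$ and $n_0$ copies of the residuals $y-\tau$, $y\in\mathcal Y'$. Also add one residual $h(\tau-z_1)$, where $h>0$ is chosen last. The total number $n$ of items is known in advance, and
$$F=F_0(z,\beta)+n_0H(\tau,\beta)+\rho\big(h(\tau-z_1),\beta\big).$$

*Eliminating $z$.* For $|\tau|\le\tau_{\max}+1$, Lemma 1 gives a non-degenerate local minimiser $z(\tau,\beta)$ at distance $\lesssim h^2$ from $z^*(\beta)$. Let $W(\tau,\beta)$ be the value of $F$ there. Then
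$$W'=n_0H'-h^2g,\qquad g=\frac1h\,\rho'\big(h(z_1(\tau,\beta)-\tau),\beta\big).$$
We have $|g|,|g'|\lesssim1$, and $g$ differs from $\rho''(0,\beta)(z_1^*(\beta)-\tau)$ by $\lesssim h^2$. We treat the case $\operatorname{ans}(\mathcal I)=1$, the other being symmetric.

*Away from $\beta_0$.* Since $H$ is even in $\tau$, Lemma 5(b) gives
$$(H'/\tau)'\ge c\tau/3\qquad(0<\tau\le\tau_{\max},\ \beta\ge\beta_1).\tag{9}$$
For $\beta>\beta_0$, the function $H'$ thus has a unique zero $\tau_+(\beta)$ in $(0,\tau_{\max})$. By Lemma 5(a) and the boundedness of $H''''$, we have $\tau_+^2\gtrsim\beta-\beta_0$. By Eq. (9), $H''(\tau_+)\ge c\tau_+^2/3$ and $\tau_+^2=O(\beta-\beta_0)$.

Fix a small $r\gtrsim1$ as specified below. For small $h$, Lemma 1 gives non-degenerate minima of $W$ near 0 for $\beta\le\beta_0-r^3$, and near $\tau_+(\beta)$ for $\beta\ge\beta_0+r^3$.

*Near $\beta_0$.* We have $z_1^*(\beta_0)\ge3/4$, the path $z^*$ has speed $\lesssim1$, and $\rho''(0,\beta_0)$ is bounded below by a positive constant. So we can choose $r$, independently of all sufficiently small $h$, such that for $|\tau|\le r$ and $|\beta-\beta_0|\le r^3$,
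$$g\ge c',\qquad|\tau g'|\le c'/2,\qquad H'(r,\beta)\ge cr^3/12 .$$
Here $c'>0$ is a constant, and the last inequality follows from Eq. (9) and $H''(0,\beta)=O(r^3)$.

On $(0,r]$, the function $W'/\tau$ tends to $-\infty$ at zero and, for small $h$, is positive at $r$. Its derivative satisfies
$$(W'/\tau)'\ge c\tau/3+c'h^2/(2\tau^2)>0 .$$
It therefore has exactly one zero. This zero is continuous in $\beta$, and at it $W''\ge c'h^2/2$.

At $\beta_0-r^3$, the minimum near 0 found above is positive, because $W'(0)<0$. At $\beta_0+r^3$, the minimum near $\tau_+$ lies in $(0,r)$, because $\tau_+=O(r^{3/2})$. By uniqueness the three pieces join into one path.

*Conclusion.* The number $W''$ is the Schur complement of the $z$-block in $\nabla^2F$. Hence the full Hessian has smallest eigenvalue $\gtrsim h^2$ along the path. Round the data by Lemma 1. As in Theorem 3, the path starts at the least-squares solution, so it is $\kappa$-regular with $\kappa\lesssim1$.

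The path ends with $\tau$ within $1/4$ of $\operatorname{ans}(\mathcal I)\,\tau_+(\beta_{\max})$, and $\tau_+(\beta_{\max})>3$ by Lemma 5(c). Let $S_\pm$ consist of the $n_0$ copies of an element of $\mathcal Y'$ within $1/4$ of $\pm\tau_+(\beta_{\max})$. These sets can be found in polynomial time and have the required residuals. □

The lasso penalty of SLISE does not remove the difficulty. Multiplying all predictors by a large number shrinks the coefficients, so the penalty becomes a convex perturbation with an arbitrarily small Lipschitz constant. The argument of Lemma 1 then gives a nearby continuous path of strict local minima, which classifies $S_+$ and $S_-$ in the same way.

**Corollary 1** *For SLISE, and for every admissible non-convex scale family, there are datasets of size polynomial in $m$ with a regular path on which one coefficient changes sign at least $2^m$ times.*

**Proof** Apply Theorem 3 with $N=2^m+1$. As $\beta$ increases from 0 to $\beta_0$, the variable $s$ moves continuously from near $-\Lambda$ to near $S$. Meanwhile $u$ stays close to $e^{iN\theta(s)}$, which completes at least $N-1$ revolutions. The real part of $u$ is a coefficient. □

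## 7 Conclusions

Deciding whether a given number of items can be fitted within the error tolerance is in NP, since one can guess the subset and solve a linear program. Predicting which items graduated optimisation fits is PSPACE-complete. Unless P = PSPACE, no combination of schedule and inner solver reproduces the end of every regular path in polynomial time. Unless NP = PSPACE, there is not even a short certificate that a proposed model is that endpoint.

These are worst-case results. The hard datasets are exponentially ill-conditioned, and the proof of Theorem 1 shows that the path can be followed in polynomial time when $\kappa$ and the data values are polynomially bounded. General guarantees must therefore rest on quantitative assumptions, because smoothness and uniqueness of the path do not suffice. It remains open whether small random perturbations of the data make the problem easy.
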